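# Random Limits of the Weights in Quantile Model Averaging of Nearly Linear Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Averaging partially linear additive models (PLAMs) over all choices of the nonlinear covariates gives each structure a weight, which is often read as its importance. We ask what these weights converge to in the integrated check loss procedure of Lv and Ma. We assume a fixed number of covariates with a regular design, slowly growing spline spaces, errors independent of the covariates, a normal or logistic location–scale quantile basis, and nonlinear effects that are absent or small enough to compete with the penalty. For independent covariates, the total weight of the sub-models in which a given covariate is nonlinear converges to a constant. The weight vector itself converges in distribution to the almost surely unique solution of a transport problem on the Boolean cube with Sherrington–Kirkpatrick costs. Unless the totals determine the weights, this limit is random and the pairs bootstrap is inconsistent. For dependent covariates with correlated nonlinear parts, a linear truth and a sufficiently small constant penalty, the totals again converge, but the weight vector has no constant limit along any subsequence.

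*Key words and phrases:* Bootstrap, Integrated check loss, Model averaging, Multi-marginal transport, Partially linear additive models, Spin glass.

## 1. Introduction

Fitting a PLAM requires a decision about which covariates enter nonlinearly. Lv and Ma (preprint) replace this decision by an average. They fit each candidate structure by quantile regression coefficient modeling (Frumento and Bottai, 2016) and choose weights by a penalized integrated check loss. Their Strategy B uses every nonempty subset of $q$ screened covariates as a nonlinear part. In their housing example they report bootstrap intervals for individual weights, and they observe that a change of quantile basis moves the weights but hardly affects prediction. They leave open both the limit distribution of the weights and the validity of the bootstrap.

Known limit laws for optimized averaging weights come from a first-order limit of the criterion; see Liu (2015) and Zhang and Liu (2019). That limit need not have a unique minimizer when all subsets are used (Charkhi et al., 2016). With orthogonal regressors, a least squares average depends only on the total weight of the models containing each regressor (Magnus et al., 2010). Peng (2025) and Cui and Yang (2026) study the risk of all-subset averaging in such designs. These results do not say which weight vector is selected when a random design breaks the first-order tie.

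In this paper we ask: *when the criterion cannot distinguish weight vectors to first order, which sub-models receive the weight?* The procedure of Lv and Ma is well suited to this question. Its penalty is additive over the nonlinear covariates, so it preserves the tie. Integration over quantile levels makes the loss smooth, so the term that breaks the tie can be calculated.

We make three contributions, all for a location model near linearity with a normal or logistic basis. First, for independent covariates we find the limit law of the whole weight vector. It minimizes a Gaussian pair interaction, the Hamiltonian of Sherrington and Kirkpatrick (1975), over distributions on $\{0,1\}^q$ with prescribed marginals. The interactions are accidental sample correlations between the fitted nonlinear components. Although they involve only pairs, they determine every weight. Second, in the same setting we show that the pairs bootstrap is inconsistent whenever this limit is random. Third, for a linear truth and a small constant penalty, we prove that correlation between the nonlinear parts does not restore a constant limit.

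Section 2 describes the procedure and Section 3 states the results. Examples are given in Section 4 and concluding remarks in Section 5. The Supplementary Material contains all proofs.

## 2. Methodology

### 2.1 Model and Estimation

Let $Y\in\mathbb R$ and $X=(X_1,\dots,X_p)^\top\in[0,1]^p$. The first $q\ge2$ covariates are the candidates for a nonlinear effect. For $A\subseteq[q]=\{1,\dots,q\}$, let $V_A$ consist of the sums of an affine function of $x$ and splines in $x_j$, $j\in A$. The splines have order $d\ge2$ and $N_n$ equally spaced interior knots, and $J_n=N_n+d$. We identify $A$ with its indicator vector $a\in\{0,1\}^q$.

Let $F$ be the standard normal or standard logistic distribution function, and put $b(\tau)=(1,F^{-1}(\tau))^\top$. These are two of the three bases of Lv and Ma, and the first is their default. With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, define

$$\ell(y,\eta)=\int_0^1\rho_\tau\{y-\eta^\top b(\tau)\}\,d\tau,\qquad \eta\in\mathbb R^2 .$$

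Write $\mathbb E_n$ for the sample mean. Sub-model $A$ predicts the $\tau$th quantile by $\hat\eta_A(x)^\top b(\tau)$, where $\hat\eta_A$ minimizes $\mathbb E_n\ell\{Y,\eta(X)\}$ over $\eta\in V_A^2$.

### 2.2 Weight-Choosing Criterion

Let $\mathcal S$ be a fixed family of subsets of $[q]$, and let $\mathbb W$ be the set of probability vectors on $\mathcal S$. The main cases are the family $\mathcal S_0$ of all subsets and the family $\mathcal S_B$ of nonempty subsets. Let $\hat w$ be any measurable minimizer over $\mathbb W$ of

$$\mathcal Q_n(w)=\mathbb E_n\,\ell\Big\{Y,\sum_Aw_A\hat\eta_A(X)\Big\}+\frac{\lambda_n}{n}\sum_Aw_A\phi_A,\qquad \phi_A=1+p+(J_n-1)|A| .\tag{2.1}$$

Define the *inclusion weights* and their pairwise versions by

$$\pi_j(w)=\sum_{A\ni j}w_A,\qquad \pi_{jk}(w)=\sum_{A\ni j,k}w_A ,$$

and let $\mathbb W(\pi)=\{w\in\mathbb W:\pi(w)=\pi\}$. This polytope consists of the couplings of Bernoulli$(\pi_j)$ variables that are supported on $\mathcal S$. Up to a constant, the penalty in (2.1) is $r_n^2\sum_j\pi_j(w)$, where

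$$r_n=\{\lambda_n(J_n-1)/n\}^{1/2}.$$

**Remark 1.** We treat the $q$ candidate covariates as given. If they are the only continuous covariates, there is nothing to screen, and $\mathcal S=\mathcal S_B$ gives Strategy B.

## 3. Theoretical results

We use the following conditions.

**(C1)** The observations are independent copies of $(Y,X)$, where
$$Y=\alpha+X^\top\beta+r_n\sum_{j=1}^qg_j(X_j)+\varepsilon .$$
The $g_j$ are fixed bounded functions. The error $\varepsilon$ is independent of $X$ and has a density and a finite mean. The laws of $X$ and $\varepsilon$ do not depend on $n$.

**(C2)** $X$ has a density, bounded above and away from zero, with respect to a product probability measure on $[0,1]^p$. The first $q$ factors are uniform and the others are not point masses.

**(C3)** The numbers $p,q,d$ are fixed, $J_n\to\infty$, $J_n^8/n\to0$, $\lambda_n=O(\log n)$ and $1/\lambda_n\to\nu\in[0,\infty)$.

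Condition (C1) is a local framework in the spirit of Hjort and Claeskens (2003). At the scale $r_n$, the gain from fitting a nonlinear effect is comparable to its penalty. The error law need not match $F$. Condition (C2) permits discrete linear covariates. Condition (C3) covers the choices of Lv and Ma, namely $N_n=\lfloor n^{1/9}\rfloor$ with $\lambda_n=1$ or $\lambda_n=\log(n)/2$.

For $\eta_2>0$ and $t=(y-\eta_1)/\eta_2$, differentiation in $\eta$ gives

$$\nabla\ell=\int_{F(t)}^1b(\tau)\,d\tau-\int_0^1\tau b(\tau)\,d\tau,\qquad \nabla^2\ell=\frac{F'(t)}{\eta_2}\begin{pmatrix}1&t\\t&t^2\end{pmatrix}.\tag{3.1}$$

Section S1 shows that $E\ell(\varepsilon,\eta)$ has a unique minimizer $\eta^0$, that $\eta_2^0>0$, and that the matrices $\Gamma$ and $\Omega$ below are positive definite. Put

$$\psi=\nabla\ell(\varepsilon,\eta^0),\quad h=\nabla^2\ell(\varepsilon,\eta^0),\quad\Gamma=Eh,\quad\Omega=\Gamma^{-1}E(\psi\psi^\top)\Gamma^{-1},\quad c_\varepsilon=\operatorname{tr}(\Gamma\Omega).$$

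Let $\Delta_j=\min_{c_0,c_1}E\{g_j(X_j)-c_0-c_1X_j\}^2$ and $e_1=(1,0)^\top$. Define

$$M_j=\Delta_je_1e_1^\top+\nu\Omega,\qquad\chi_j=\operatorname{tr}(\Gamma M_j),\qquad\pi_j^0=(1-1/\chi_j)_+,$$

with $\pi_j^0=0$ if $\chi_j=0$. Let $\mathcal I=\{j:\pi^0_j>0\}$ and $m=|\mathcal I|$.

**(C4)** $\mathbb W(\pi^0)$ is not empty.

This always holds for $\mathcal S_0$. For $\mathcal S_B$ it means $\sum_j\pi_j^0\ge1$. We consider two settings.

**(I)** The covariates are mutually independent.

**(II)** All $g_j$ vanish and $\lambda_n=\lambda$ is constant. The covariates may be dependent.

**Proposition 1.** *Under (C1)–(C4) and either (I) or (II), $\pi(\hat w)\to\pi^0$ in probability. The averaged quantile predictions from any two families satisfying (C4) differ by $o_p(r_n)$ in $L^2(P_X\times d\tau)$.*

**Remark 2.** Proposition 1 is the counterpart, for this loss, of the known reduction for orthogonal least squares. One family satisfying (C4) is the chain that starts at the linear model and adds covariates in decreasing order of $\pi_j^0$. For $\mathcal S_0$, the first-order criterion is constant on $\mathbb W(\pi^0)$, which has dimension $2^m-m-1$.

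For $j<k$ in $\mathcal I$, let $G_{jk}$ be independent standard normal variables, and put

$$\kappa_{jk}=(2-\pi_j^0-\pi_k^0)\,\{E\operatorname{tr}(hM_jhM_k)\}^{1/2}>0 .$$

**Theorem 1.** *Suppose (C1)–(C4) and (I) hold.*

*(i) Almost surely, the linear program*

$$\min_{w\in\mathbb W(\pi^0)}\ \sum_{j<k;\ j,k\in\mathcal I}\kappa_{jk}G_{jk}\,\pi_{jk}(w)\tag{3.2}$$

*has a unique solution $W=W(G)$, and $W$ has at most $m+1$ nonzero entries. Moreover, $\hat w\to W$ in distribution.*

*(ii) If $\mathbb W(\pi^0)$ has more than one point, then $P(W=w)\le1/2$ for every $w$.*

**Remark 3.** Part (ii) applies to $\mathcal S_0$ if $m\ge2$, and to $\mathcal S_B$ if $m\ge3$ and $\sum_j\pi^0_j>1$. In both cases $\pi^0$ is a strictly positive combination of more than $m+1$ points of $\{0,1\}^{\mathcal I}$, so its representation is not unique. Selection among first-order minimizers by a smaller term is a standard idea in perturbation analysis (Bonnans and Shapiro, 2000); see also Klatt et al. (2022) on random linear programs. The content of Theorem 1 is the form of that term and the fact that no further term is needed, for any $q$.

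The next result describes the limit law. Let $\pi_*=\min_{j\in\mathcal I}\min(\pi_j^0,1-\pi_j^0)$ and $\varrho=\max\kappa_{jk}/\min\kappa_{jk}$. Write

$$H(s)=\sum_{j<k}\kappa_{jk}G_{jk}s_js_k,\qquad s\in\{-1,1\}^{\mathcal I}.$$

**Theorem 2.** *Suppose the conditions of Theorem 1 hold and $m\ge2$.*

*(i) Let $\mathcal S=\mathcal S_0$ and $\pi_j^0=1/2$ for all $j\in\mathcal I$. Then $W$ gives weight $1/2$ to each of $\{j:s_j^*=1\}$ and $\{j:s_j^*=-1\}$, where $s^*$ minimizes $H$. This split of $\mathcal I$ is uniformly distributed over all $2^{m-1}$ splits.*

*(ii) Let $\mathcal S$ be $\mathcal S_0$ or $\mathcal S_B$. For any collection $\mathcal C$ of at most $L\ge1$ sub-models that is independent of $G$,*

$$E\sum_{A\notin\mathcal C}W_A\ \ge\ 2\pi_*-10\varrho\sqrt{\frac{\log(2L+2)}{m}} .$$

**Remark 4.** Part (ii) concerns the limit law and is informative only for large $m$. If $\varrho$ stays bounded, every list of $e^{o(m)}$ structures prepared in advance misses expected weight at least $2\pi_*-o(1)$. This includes the support of an independent copy of $W$.

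By the pairs bootstrap we mean resampling the $n$ observations with replacement and recomputing both the sub-models and the weights. Let $\hat w^{*1},\hat w^{*2},\dots$ be conditionally independent replicates.

**Theorem 3.** *Suppose (C1)–(C4) and (I) hold, and $\mathcal S$ is $\mathcal S_0$ or $\mathcal S_B$.*

*(i) If $\nu=0$, then for every fixed $B$,*

$$(\hat w,\hat w^{*1},\dots,\hat w^{*B})\to\big(W(G),W(G+G^1),\dots,W(G+G^B)\big)$$

*in distribution, where $G^1,\dots,G^B$ are independent copies of $G$. If $\mathbb W(\pi^0)$ has more than one point, the conditional law of $\hat w^{*1}$ does not converge in probability to any fixed law.*

*(ii) If $\nu>0$, then $\pi_j(\hat w^{*1})\to\{1-1/(\chi_j+\nu c_\varepsilon)\}_+$ in probability. This limit exceeds $\pi_j^0$ for every $j\in\mathcal I$.*

**Remark 5.** Pötscher (2006) showed, for a two-model average in normal linear regression, that the law of the averaged estimator cannot be estimated uniformly consistently. Theorem 3 concerns the weights and identifies what the bootstrap converges to.

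We now turn to setting (II). Let $\mathcal H_j$ be the space of residuals of square integrable functions of $X_j$ after linear regression on $(1,X^\top)$. Let $Q_{A,n}$ be the projection of $L^2(P_X)$ onto $V_A\ominus V_\emptyset$, and put $Q_{j,n}=Q_{\{j\},n}$ and $S_{A,n}=\sum_{j\in A}Q_{j,n}$. A subscript $w$ in place of $A$ denotes the $w$-average over $A$. Define the finite-rank operator

$$\Lambda_{w,n}=(I-Q_{w,n})^2-(I-S_{w,n})^2 .$$

Let $\varsigma_1,\varsigma_2>0$ be the eigenvalues of $\Gamma\Omega$, and let $Z_1,Z_2$ be independent Gaussian white noises on $L^2(P_X)$.

**Theorem 4.** *Suppose (C1)–(C3) and (II) hold with $\lambda<c_\varepsilon$, so that $\pi_j^0=1-\lambda/c_\varepsilon$. Let $\mathcal S=\mathcal S_0$, or let $\mathcal S=\mathcal S_B$ with $q\ge3$ and $q\pi_1^0>1$.*

*(i) The limit $K(w)=\lim_n\frac12\sum_{l=1}^2\varsigma_l\langle Z_l,\Lambda_{w,n}Z_l\rangle$ exists in mean square. Every subsequential limit law of $\hat w$ is the law of a minimizer of $K$ over $\mathbb W(\pi^0)$.*

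*(ii) If $\mathcal H_1,\dots,\mathcal H_q$ are not mutually orthogonal, none of these limit laws is a point mass.*

**Remark 6.** Under (C2), the squared canonical correlations between two spline blocks have a bounded sum, while the dimension of each block diverges. Dependence therefore leaves the first-order tie intact. It breaks the tie at relative order $1/J_n$, through a term that remains random.

## 4. Examples

**Example 1.** Take setting (I) with $\mathcal S=\mathcal S_0$ and $q=m=2$. A point of $\mathbb W(\pi^0)$ is determined by $w_{\{1,2\}}$, which ranges from $(\pi^0_1+\pi^0_2-1)_+$ to $\min(\pi^0_1,\pi^0_2)$. By Theorem 1, the limit is at each endpoint with probability $1/2$.

Suppose $\pi^0=(1/2,1/2)$. In the limit, half of all samples divide the weight equally between the linear and the fully additive model. The other half divide it between the two remaining models. When $\nu=0$, the limiting bootstrap probability of the first answer is $\Phi(-G_{12})$, which is uniform on $(0,1)$.

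**Example 2.** Let the truth be linear with $\varepsilon\sim N(0,\sigma^2)$, and take the normal basis and $\lambda_n=1$. With $T\sim N(0,1)$ and standard normal density $\varphi$, equation (3.1) gives

$$c_\varepsilon=\sigma\left[\frac{1/12}{E\varphi(T)}+\frac{\operatorname{Var}\varphi(T)}{E\{T^2\varphi(T)\}}\right]\approx0.3827\,\sigma .$$

Consider Strategy B with $q=5$ and $\sigma\ge3.3$. Theorems 1 and 4 show that the weights have no constant limit, both for independent covariates and for every design in (C2) with nonorthogonal $\mathcal H_j$. The data-generating law here is fixed. The units of $Y$ matter because the penalty does not scale with the response.

## 5. Concluding Remarks

In the settings studied, the inclusion weights have constant limits and determine the prediction to first order. Their division among individual sub-models remains random under the nondegeneracy conditions above. Inclusion weights are therefore the more meaningful summary to report.

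The results do not cover fixed nonlinear effects, data-dependent screening or the polynomial quantile basis. For dependent covariates we treat only a linear truth with a constant penalty, and Theorem 4 does not assert that $K$ has a unique minimizer.

## Supplementary Material

Write $J=J_n$ and $\omega=J^{1/2}r_n$. By (C3), $Jn^{-1/2}=O(\omega)$ and $n^{1/2}\omega^2\to0$. The constant $C$ may change from line to line. When $E$ is applied to a fitted function, it integrates over a new observation only.

### S1. Preliminaries

We use three published results.

**(F1)** (Zhai, 2018, Theorem 1.1.) Let $U_1,\dots,U_n$ be i.i.d. centered vectors in $\mathbb R^k$ with covariance $\Sigma$ and $\|U_i\|\le c$. The quadratic Wasserstein distance between $n^{-1/2}\sum_iU_i$ and $N(0,\Sigma)$ is at most $5\sqrt k\,c(1+\log n)/\sqrt n$.

**(F2)** (Hoffman, 1952, applied to $\mathbb W$.) There is a constant $C$, depending only on $\mathcal S$, such that $\operatorname{dist}\{w,\mathbb W(\pi)\}\le C\|\pi(w)-\pi\|$ whenever $w\in\mathbb W$ and $\mathbb W(\pi)\ne\emptyset$.

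**(F3)** (Powers and Størmer, 1970.) For positive semidefinite matrices, the squared Frobenius norm of $\Sigma_1^{1/2}-\Sigma_2^{1/2}$ is at most the trace norm of $\Sigma_1-\Sigma_2$.

The function $E\ell(\varepsilon,\eta)$ is convex and coercive, and it is differentiable because $\varepsilon$ has a density. Since $\rho_\tau(u)=\tau u+(-u)_+$ and $F$ is symmetric, it equals a convex function that is even in $\eta_2$, minus $\eta_2\int_0^1\tau F^{-1}(\tau)d\tau$. The integral is positive, so the derivative in $\eta_2$ is negative when $\eta_2\le0$. Every minimizer therefore has $\eta_2>0$.

By (3.1), the expected Hessian is positive definite in that half-plane. Thus $\eta^0$ is unique, $E\psi=0$ and $\Gamma\succ0$. For $c\neq0$, the derivative of $c^\top\psi$ in $\varepsilon$ is proportional to $F'(t)(c_1+c_2t)$. Hence $c^\top\psi$ has at most two zeros, and $\Omega\succ0$.

With $v=(1,t)^\top$, we have $\operatorname{tr}(hM_jhM_k)=\{F'(t)/\eta^0_2\}^2(v^\top M_jv)(v^\top M_kv)$, which shows that $\kappa_{jk}>0$. Finally, (3.1) shows that the derivatives of $\ell$ of orders one to four are bounded on $\{\eta_2\ge\eta^0_2/2\}$, uniformly in $y$.

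### S2. Three lemmas

Give $\mathcal V=V_{[q]}^2$ the inner product $\langle f,v\rangle=E(f^\top\Gamma v)$. Let $P_A$ be the orthogonal projection onto $V_A^2$. It acts componentwise as the $L^2(P_X)$ projection onto $V_A$, so $P_A-P_\emptyset=Q_{A,n}$.

Write $\hat\eta_A=\eta^0+(\alpha+x^\top\beta)e_1+\hat f_A$ and $\gamma_n=r_n\sum_jg_je_1$. Then $\hat f_A$ minimizes the convex function

$$L_n(f)=\mathbb E_n\,\ell(\varepsilon,\eta^0+f-\gamma_n)$$

over $V_A^2$, and the first term of (2.1) is $L_n(\hat f_w)$. Define $\xi$, $D_nu$ and $\mathcal T(u)$ in $\mathcal V$ by requiring, for all $v\in\mathcal V$,

$$\begin{aligned}\langle\xi,v\rangle&=E(v^\top\Gamma\gamma_n)-\mathbb E_n(v^\top\psi),\\ \langle D_nu,v\rangle&=(\mathbb E_n-E)(v^\top hu),\\ \langle\mathcal T(u),v\rangle&=\tfrac12E\,\nabla^3\ell(\varepsilon,\eta^0)[u,u,v].\end{aligned}$$

Put $B_n(f)=D_n(f-\gamma_n)+\mathcal T(f-\gamma_n)$ and $\xi_j=Q_{j,n}\xi$.

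**Lemma 1.** *Under (C1)–(C3), $\|\xi\|=O_p(r_n)$. Uniformly on each ball $\|f\|\le Cr_n$,*

$$\nabla L_n(f)=f-\xi+B_n(f)+O_p(\omega^2r_n),\qquad B_n(f)=O_p(\omega r_n).\tag{S.1}$$

*Moreover,*

$$\hat f_A=P_A\xi-P_AB_n(P_A\xi)+O_p(\omega^2r_n).\tag{S.2}$$

*Uniformly in $w$, with $c_n$ not depending on $w$,*

$$\mathcal Q_n(w)=c_n+\tfrac12\|(I-P_w)\xi\|^2+r_n^2\sum_j\pi_j(w)+O_p(\omega r_n^2).\tag{S.3}$$

*Proof.* A spline is a polynomial of fixed degree on intervals of length of order $1/J$. Together with (C2), this gives $\|f\|_\infty^2\le CJ\,Ef^2$ on $V_{[q]}$. Let $z$ be an orthonormal basis of $V_{[q]}$ with the function $\sum_jg_j$ appended. Then $\|z(x)\|^2\le CJ$. In Frobenius norm, Chebyshev's inequality gives

$$(\mathbb E_n-E)\{z^{\otimes k}\otimes\nabla^k\ell(\varepsilon,\eta^0)\}=O_p(J^{k/2}n^{-1/2}),\qquad k=1,2,3,\tag{S.4}$$

and likewise $(\mathbb E_n-E)zz^\top=o_p(1)$. The case $k=1$ bounds $\xi$.

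On the ball, $u=f-\gamma_n$ has coefficients of norm $O(r_n)$ with respect to $z$, so $\|u\|_\infty=O(\omega)\to0$. Expand $\nabla\ell(\varepsilon,\eta^0+u)$ to second order and test it against a unit vector $v\in\mathcal V$. The terms omitted from $f-\xi+B_n(f)$ are the centered third-derivative term and the Taylor remainder. The first is $O_p(J^{3/2}n^{-1/2}r_n^2)$. The second is at most $C\|u\|_\infty^2\mathbb E_n(|u||v|)$. Both are $O_p(\omega^2r_n)$.

By (S.4), $D_n$ has norm $O_p(\omega)$ as a map of the coefficients. Also
$$\|\mathcal T(u)-\mathcal T(u')\|\le C\|u+u'\|_\infty\|u-u'\|.$$
This proves (S.1) and shows that $B_n$ has Lipschitz constant $O_p(\omega)$ on the ball.

On the sphere $\|f-P_A\xi\|=r_n$ in $V_A^2$, we have $\langle\nabla L_n(f),f-P_A\xi\rangle=r_n^2\{1+O_p(\omega)\}$. By convexity, every minimizer lies inside this sphere with probability tending to one. The equation $P_A\nabla L_n(\hat f_A)=0$ then gives $\hat f_A-P_A\xi=O_p(\omega r_n)$, and the Lipschitz bound gives (S.2). Integrating (S.1) from $\xi$ to $\hat f_w$ gives (S.3). ∎

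In both settings we shall verify that

$$P_A\xi=P_\emptyset\xi+\sum_{j\in A}\xi_j+o_p(r_n),\qquad r_n^{-2}\langle\xi_j,\xi_k\rangle\to\chi_jI(j=k)\ \text{ in probability}.\tag{S.5}$$

*Proof of Proposition 1, given (S.5).* By (S.3), $r_n^{-2}\{\mathcal Q_n(w)-c_n\}$ converges uniformly in probability to

$$\sum_j\big[\tfrac12\chi_j\{1-\pi_j(w)\}^2+\pi_j(w)\big].$$

As a function of $\pi\in[0,1]^q$, this has the unique minimizer $\pi^0$, which is feasible by (C4). Hence $\pi(\hat w)\to\pi^0$. By (S.2) and (S.5), $\hat f_{\hat w}=P_\emptyset\xi+\sum_j\pi_j^0\xi_j+o_p(r_n)$. The leading terms do not depend on $\mathcal S$, and $\int_0^1\|b\|^2d\tau<\infty$. ∎

**Lemma 2.** *Suppose $\mathcal Q_n(w)=\Psi_n\{\pi(w)\}+t_nK_n(w)$ with $t_n>0$. Suppose also that $K_n\to K$ in distribution in $C(\mathbb W)$ and that $\pi(\hat w)\to\pi^0$ in probability. Then, for every subsequential weak limit $(W,K)$ of $(\hat w,K_n)$, $W$ almost surely minimizes $K$ over $\mathbb W(\pi^0)$.*

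*Proof.* The vector $\hat w$ minimizes $K_n$ over $\mathbb W\{\pi(\hat w)\}$. Pass to an almost surely convergent representation of the subsequence, so that $\pi(W)=\pi^0$. Given $w\in\mathbb W(\pi^0)$, (F2) provides $w_n\in\mathbb W\{\pi(\hat w)\}$ with $w_n\to w$. Let $n\to\infty$ in $K_n(\hat w)\le K_n(w_n)$. ∎

**Lemma 3.** *Suppose all minimizers of a linear function on $\mathbb W(\pi)$ have the same pairwise weights $\pi_{jk}$. Then the minimizer is unique and its support is affinely independent.*

*Proof.* Take $w$ in the relative interior of the set of minimizers. Its support $\mathcal U$ contains the support of every minimizer. Let $\mathcal N$ be the space of signed measures on $\mathcal U$ that annihilate all affine functions of $a$.

If $u\in\mathcal N$, then $w\pm tu$ are feasible for small $t$. Both are minimizers, because the objective is linear. By assumption, $u$ therefore annihilates every product $a_ja_k$, including $a_j^2=a_j$. It follows that the signed measure $a_ju$ belongs to $\mathcal N$ for each $j$.

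By iteration, $(\prod_{j\in A}a_j)u\in\mathcal N$ for every $A\subseteq[q]$. Thus $u$ annihilates all monomials. These span the functions on the cube, so $u=0$. Hence $\mathcal U$ is affinely independent and carries only one probability vector with mean $\pi$. ∎

### S3. Proof of Theorem 1

*Step 1: Gaussian approximation.* Under (I), $V_{\{j\}}\ominus V_\emptyset$ consists of the splines in $x_j$ that are orthogonal to $1$ and $x_j$. These spaces are mutually orthogonal, so the first part of (S.5) holds without a remainder. Let $z_j\in\mathbb R^{J-2}$ be an orthonormal basis of the $j$th space. Then $\xi_j=r_n\Theta_j^\top z_j$, where

$$\Theta_j=\delta_je_1^\top+(nr_n^2)^{-1/2}\zeta_j,\qquad\delta_j=E(z_jg_j),\qquad\zeta_j=-\sqrt n\,\mathbb E_n(z_j\psi^\top)\Gamma^{-1}.$$

Spline approximation in $L^2$ gives $\|\delta_j\|^2\to\Delta_j$. For $j<k$, put

$$\Xi_{jk}=\sqrt n\,\mathbb E_n(z_j\otimes z_k\otimes h),\qquad C_{jk}=\sqrt n\,r_n^{-2}\langle\xi_j,D_n\xi_k\rangle=\sqrt n\,\mathbb E_n(z_j^\top\Theta_jh\Theta_k^\top z_k).$$

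The variable $C_{jk}$ is trilinear in $(\Xi_{jk},\Theta_j,\Theta_k)$ and is bounded by the product of their Frobenius norms.

The arrays $\zeta_j$ and $\Xi_{jk}$ are centered. They are mutually uncorrelated, since some centered $z_l$ appears exactly once in every cross moment. Stacked together, they form a normalized sum in dimension $O(J^2)$ with summands of norm $O(J)$. By (F1), they can be coupled to mutually independent Gaussian arrays with error

$$O_p(J^2n^{-1/2}\log n)=o_p(J^{-1/2}).$$

This changes $\Theta_j$ by $o_p(1/J)$. Since $\|\Theta_j\|=O_p(1)$ and $\|\Xi_{jk}\|=O_p(J)$, it changes $C_{jk}$ by $o_p(1)$.

In the Gaussian version, the rows of $\zeta_j$ are independent $N(0,\Omega)$ vectors, and $(J-2)/(nr_n^2)\to\nu$. Hence $\Theta_j^\top\Theta_j\to M_j$ in probability. As $\|\xi_j\|^2=r_n^2\operatorname{tr}(\Gamma\Theta_j^\top\Theta_j)$, this completes (S.5) under (I).

Given the $\zeta_j$, the Gaussian versions of the $C_{jk}$ are independent centered normal variables with variances $E\operatorname{tr}(h\Theta_j^\top\Theta_jh\Theta_k^\top\Theta_k)$. Therefore, jointly in distribution,

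$$C_{jk}\to\{E\operatorname{tr}(hM_jhM_k)\}^{1/2}G_{jk},\tag{S.6}$$

where $G$ is extended to all pairs in $[q]$.

*Step 2: dependence of the fits on the structure.* Let
$$u_A=P_A\xi-\gamma_n=P_\emptyset\xi-\gamma_n+\sum_ja_j\xi_j .$$
We claim that $P_A\mathcal T(u_A)$ is affine in $a$.

For $v\in\mathcal V$, both $u_A$ and $P_Av$ are sums of a constant and centered functions of single covariates. The constant does not depend on $A$, and the function of $x_j$ depends on $A$ at most through $a_j$. Expand $E\nabla^3\ell[u_A,u_A,P_Av]$ accordingly. By independence, a term vanishes if some covariate appears in it exactly once. There are only three arguments, so each remaining term involves at most one covariate. A function of one binary variable is affine, which proves the claim.

Next, $P_AD_nu_A$ is an affine function of $a$ plus $\sum_{j\ne k}a_ja_kQ_{j,n}D_n\xi_k$. Averaging (S.2) therefore gives

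$$\hat f_w=f_n^\circ\{\pi(w)\}-\sum_{j\ne k}\pi_{jk}(w)\,Q_{j,n}D_n\xi_k+O_p(\omega^2r_n).$$

Here $f_n^\circ$ is a random affine map, and $f_n^\circ(\pi)=P_\emptyset\xi+\sum_j\pi_j\xi_j+O_p(\omega r_n)$.

*Step 3: the criterion.* The segment from $f_n^\circ\{\pi(w)\}$ to $\hat f_w$ has length $O_p(\omega r_n)$. On it, (S.1) gives

$$\nabla L_n=-\sum_j\{1-\pi_j(w)\}\xi_j+O_p(\omega r_n).$$

Let $\Psi_n(\pi)$ be $L_n\{f_n^\circ(\pi)\}$ plus the penalty. Since $D_n$ is self-adjoint on $\mathcal V$, we obtain, uniformly in $w$,

$$\mathcal Q_n(w)=\Psi_n\{\pi(w)\}+\frac{r_n^2}{\sqrt n}\Big[\sum_{j<k}\{2-\pi_j(w)-\pi_k(w)\}\,C_{jk}\,\pi_{jk}(w)+O_p(\sqrt n\,\omega^2)\Big].$$

The remainder in brackets is $o_p(1)$. By (S.6), Proposition 1 and Lemma 2, every weak limit of $\hat w$ solves (3.2).

*Step 4: uniqueness and randomness.* The image of $\mathbb W(\pi^0)$ under $w\mapsto(\pi_{jk}(w))_{j<k}$ is a polytope, and its coordinates outside $\mathcal I$ vanish. The Gaussian cost almost surely takes distinct values at its finitely many vertices. Lemma 3 then gives a unique solution, with at most $m+1$ support points in $\{0,1\}^{\mathcal I}$. As $\mathbb W$ is compact, (i) follows.

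If $W(G)=W(-G)=w$, then $w$ both minimizes and maximizes the cost, so the cost is constant on $\mathbb W(\pi^0)$. This contradicts uniqueness when that set has more than one point. Thus $\{W(G)=w\}$ and $\{W(-G)=w\}$ are almost surely disjoint. They have equal probability, which proves (ii). ∎

### S4. Proof of Theorem 2

Put $s_j=2a_j-1$. On $\mathbb W(\pi^0)$, the cost in (3.2) equals $\frac14\int H\,dw$ plus a term that does not depend on $w$. Let $H_*=H(s^*)=\min H$. It is nonpositive because $H$ averages to zero over the cube.

In (i), the uniform law on $\{s^*,-s^*\}$ is feasible and attains the lower bound $H_*$, so it equals $W$. The law of $G$ is invariant under $G_{jk}\mapsto\theta_j\theta_kG_{jk}$ for any signs $\theta_j$. Hence the split is uniform.

For (ii), condition on $\mathcal C$ and discard its members that are not subsets of $\mathcal I$. Put $t=2\pi_*-2/m$. The bound is trivial if $t\le0$, so assume $t>0$. The numbers $(\pi_j^0-t/2)/(1-t)$, $j\in\mathcal I$, lie in $[1/m,1]$. They are therefore the inclusion weights of a nonrandom $w'$ supported on nonempty subsets of $\mathcal I$.

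Let $H_{\mathcal C}$ be the maximum of $|H|$ over $\mathcal C\cup\{\mathcal I\}$, and let $U=\{t-W(\mathcal C^c)\}_+$. If $s^*\ne\pm(1,\dots,1)$, then $\frac t2(\delta_{s^*}+\delta_{-s^*})+(1-t)w'$ is feasible for both families. Hence

$$W(\mathcal C^c)H_*-H_{\mathcal C}\le\int H\,dW\le tH_*+\Big|\int H\,dw'\Big|,$$

and so

$$U|H_*|\le H_{\mathcal C}+\Big|\int H\,dw'\Big|.\tag{S.7}$$

If $s^*=\pm(1,\dots,1)$, then $|H_*|\le H_{\mathcal C}$, and (S.7) holds again.

We bound $|H_*|$ from below by the greedy construction of Aizenman et al. (1987). Label $\mathcal I$ as $1,\dots,m$, set $s_1=1$, and choose each $s_k$ opposite in sign to $T_k=\sum_{j<k}\kappa_{jk}G_{jk}s_j$. The $T_k$ are independent centered normal variables, and $|H_*|\ge T=\sum_k|T_k|$. With $v^2=\sum_{j<k}\kappa_{jk}^2$,

$$\operatorname{Var}T\le v^2,\qquad ET\ge0.5319\,(m-1)^{3/2}\min\kappa_{jk},\qquad\frac{v}{ET}\le\frac{2.66\,\varrho}{\sqrt m}.$$

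Each $H(s)$ is $N(0,v^2)$. Since $0\le U\le1$, (S.7) and the Gaussian maximal inequality give

$$EU\cdot ET\le E(UT)+v\le v\big\{\sqrt{2\log(2L+2)}+2\big\}.$$

Thus $EU\le8.3\varrho\{\log(2L+2)/m\}^{1/2}$. Also $2/m\le1.3\{\log(2L+2)/m\}^{1/2}$ and $\varrho\ge1$. The result follows from $EW(\mathcal C^c)\ge t-EU$. ∎

### S5. Proof of Theorem 3

Let $\mathbb E_n^*$ be a bootstrap mean. For a fixed vector function $f$, the unconditional second moment of $(\mathbb E_n^*-E)f$ is at most $2E\|f\|^2/n$. Hence (S.4), Lemma 1 and the expansions in Section S3 hold with $\mathbb E_n^*$ in place of $\mathbb E_n$. The arrays $(\zeta,\Xi)$ become $(\zeta+\zeta^*,\Xi+\Xi^*)$, where the starred arrays are formed with $\mathbb E_n^*-\mathbb E_n$.

Let $\Sigma$ and $\hat\Sigma$ be the population and sample covariances of the stacked summands. Their difference has Frobenius norm $O_p(J^2n^{-1/2})$. Its trace norm is therefore $O_p(J^3n^{-1/2})$, which is $o_p(1/J)$ by (C3).

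Apply (F1) conditionally on the data, and then (F3). For each resample, this couples $(\zeta^*,\Xi^*)$, with error $o_p(J^{-1/2})$, to an independent copy of the Gaussian arrays. That is the accuracy needed in Step 1 of Section S3. The bootstrap matrices $\Theta_j^*$ consequently satisfy

$$\Theta_j^{*\top}\Theta_j^*\to\Delta_je_1e_1^\top+2\nu\Omega .$$

Thus $\chi_j$ is replaced by $\chi_j+\nu c_\varepsilon$. The resulting inclusion weights are no smaller than $\pi^0$, so they remain feasible. The proof of Proposition 1 now gives (ii).

If $\nu=0$, then $\|\Theta_j^*-\Theta_j\|\to0$ in probability. In the Gaussian version, condition on all the $\zeta$ arrays. Replacing $\Theta^*$ by $\Theta$ in $C_{jk}^*$ then changes it by a centered normal variable whose variance tends to zero. So (S.6) holds jointly for the original sample and the resamples, with $G,G+G^1,\dots,G+G^B$. Lemma 2 and uniqueness give the joint limit in (i).

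Suppose finally that the conditional law of $\hat w^{*1}$ converged in probability to a fixed law. Then $W(G+G^1)$ and $W(G+G^2)$ would be independent. Choose a vertex $w$ with $P(W=w)>0$, and let $\theta(x)=P\{W(x+G^1)=w\}$. Independence gives $E\theta(G)^2=\{E\theta(G)\}^2$, so the continuous function $\theta$ is constant. By scale invariance and Theorem 1(ii), its value is at most $1/2$.

The costs for which $w$ is optimal form a convex cone of positive measure. Along a ray in its interior, $\theta$ tends to one. This is a contradiction. ∎

### S6. Proof of Theorem 4

*Step 1: the projections.* Let $\mathcal H_A=\sum_{j\in A}\mathcal H_j$. Under the product measure in (C2), the squared distance of an additive function from $V_\emptyset$ is the sum of the squared distances of its components. The density bounds therefore give

$$\Big\|\sum_jf_j\Big\|^2\ge c\sum_j\|f_j\|^2,\qquad f_j\in\mathcal H_j,\tag{S.8}$$

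for some $c\in(0,1]$. So the sums $\mathcal H_A$ are closed and direct.

Let $Q_A$ be the projection onto $\mathcal H_A$. Put $Q_j=Q_{\{j\}}$, $S_A=\sum_{j\in A}Q_j$ and $R_A=Q_A-S_A$, and define $R_{A,n}$ likewise. By (S.8), $S_A\succeq cQ_A$ and $S_{A,n}\succeq cQ_{A,n}$. Spline approximation gives $Q_{A,n}\to Q_A$ strongly.

The operator $Q_j$ differs from $E(\cdot\mid X_j)$ by an operator of finite rank. For $j\ne k$, the product of the two conditional expectations has a bounded kernel by (C2). Hence $Q_jQ_k$ is Hilbert–Schmidt (HS), as in Breiman and Friedman (1985). It follows that

$$Q_{j,n}Q_{k,n}=Q_{j,n}(Q_jQ_k)Q_{k,n}\to Q_jQ_k$$

in HS norm. Since $S_{A,n}R_{A,n}=S_{A,n}-S_{A,n}^2$ and $(I-Q_{A,n})R_{A,n}=0$,

$$R_{A,n}=-(S_{A,n}+I-Q_{A,n})^{-1}\sum_{j\ne k;\ j,k\in A}Q_{j,n}Q_{k,n}.$$

The inverses are uniformly bounded and converge strongly. Thus $R_{A,n}\to R_A$ in HS norm. For $j\notin A$, the product $Q_{j,n}Q_{A,n}=Q_{j,n}(S_{A,n}+R_{A,n})$ also converges in HS norm.

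The sums are direct, so $\operatorname{tr}R_{A,n}=0$. Moreover,

$$Q_{j,n}R_{A,n}Q_{j,n}=(1-a_j)Q_{j,n}Q_{A,n}Q_{j,n}-\sum_{k\in A\setminus\{j\}}Q_{j,n}Q_{k,n}Q_{j,n}.\tag{S.9}$$

Each nonzero term on the right is a product of two HS-convergent operators. Hence (S.9) converges in trace norm.

*Step 2: the limiting criterion.* Change coordinates in $\mathbb R^2$ so that $\Gamma=I$ and $\Omega=\operatorname{diag}(\varsigma_1,\varsigma_2)$. Under (II), $\sqrt n\,\xi$ is a normalized sum in dimension $O(J)$, with summands of norm $O(J^{1/2})$. Its norm is $O_p(J^{1/2})$. By (F1), there is a coupling under which

$$n\langle\xi,\Lambda\xi\rangle=\sum_l\varsigma_l\langle Z_l,\Lambda Z_l\rangle+O_p(J^{3/2}n^{-1/2}\log n),\tag{S.10}$$

uniformly over operators $\Lambda$ on $V_{[q]}$ of bounded norm. The remainder is $o_p(1)$.

For self-adjoint $\Lambda$ with eigenpairs $(\mu_i,v_i)$, write

$$\langle Z_l,\Lambda Z_l\rangle=\operatorname{tr}\Lambda+\mathcal J_l(\Lambda),\qquad\mathcal J_l(\Lambda)=\sum_i\mu_i\{Z_l(v_i)^2-1\}.$$

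The map $\mathcal J_l$ is linear and $E\mathcal J_l(\Lambda)^2=2\|\Lambda\|_{HS}^2$, so it extends to all self-adjoint HS operators.

Step 1 and (S.10) give $R_{A,n}\xi=O_p(n^{-1/2})=o_p(r_n)$ and

$$n\langle\xi_j,\xi_k\rangle=c_\varepsilon(J-2)I(j=k)+O_p(J^{1/2}).$$

This proves (S.5) under (II), for every $\lambda>0$, and completes the proof of Proposition 1.

We have

$$\Lambda_{w,n}=R_{w,n}^2-2R_{w,n}+S_{w,n}R_{w,n}+R_{w,n}S_{w,n}.$$

This is a quadratic polynomial in $w$. By Step 1, its coefficients converge in HS norm and their traces converge. So $K$ exists, and the convergence is uniform in $w$ in probability.

Finally, $\|(I-P_w)\xi\|^2=\|(I-Q_{w,n})\xi\|^2-\|P_\emptyset\xi\|^2$, and $S_{w,n}$ depends on $w$ only through $\pi(w)$. Since $n\omega r_n^2=O(J^2n^{-1/2})\to0$, (S.3) gives

$$\mathcal Q_n(w)=\Psi_n\{\pi(w)\}+n^{-1}\big\{\tfrac n2\langle\xi,\Lambda_{w,n}\xi\rangle+o_p(1)\big\}$$

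for a continuous $\Psi_n$. Equation (S.10) and Lemma 2 prove (i).

*Step 3: no fixed vector is almost surely optimal.* Fix $w^0\in\mathbb W(\pi^0)$. We first show that $N=Q_w-Q_{w^0}$ is nonzero for some $w\in\mathbb W(\pi^0)$.

The polytope contains a strictly positive vector. If $Q_w$ were constant on it, $Q_A$ would therefore be affine in $a$ on $\mathcal S$, say $Q_A=C_0+\sum_ja_jC_j$. For $\mathcal S_0$, we have $C_0=Q_\emptyset=0$. For $\mathcal S_B$, the operator $C_0=Q_j+Q_k-Q_{\{j,k\}}$ has its range in $\mathcal H_{\{j,k\}}$ for every pair, so $C_0=0$ because $q\ge3$. In both cases every $Q_j+Q_k$ is a projection. This forces $Q_jQ_k=0$, contrary to the assumption.

Choose such a $w$ and work on $\mathcal H_{[q]}$. The operator $N=R_w-R_{w^0}$ is self-adjoint and HS. We claim that it has a positive eigenvalue. Otherwise $-N\succeq0$, and $S_{[q]}\succeq cI$ together with the limit of (S.9) gives

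$$\operatorname{tr}(-N)\le c^{-1}\sum_j\operatorname{tr}\{Q_j(-N)Q_j\}<\infty .$$

Let $\Pi_j$ be the bounded projection onto $\mathcal H_j$ along the other summands. Then $\sum_j\Pi_j=I$ and $\Pi_jQ_A\Pi_j=a_j\Pi_j$. Since $\pi(w)=\pi(w^0)$, it follows that $\Pi_jN\Pi_j=0$. Thus $\operatorname{tr}N=\sum_j\operatorname{tr}(\Pi_jN\Pi_j)=0$, which forces $N=0$. This contradiction proves the claim.

Let $Nv=\mu v$ with $\mu>0$ and $v\ne0$, and put $\bar Q=I-Q_{w^0}$. Because $\pi_j^0<1$, each $j$ is absent from some set in the support of $w^0$. The corresponding spaces $\mathcal H_A$ therefore intersect only at zero. Hence

$$\langle v,(\bar QN+N\bar Q)v\rangle=2\mu\sum_Aw_A^0\|v-Q_Av\|^2>0,$$

so the HS operator $\bar QN+N\bar Q$ has a positive eigenvalue.

The derivative of $K$ at $w^0$ in the direction $w-w^0$ is a finite constant minus $\frac12\sum_l\varsigma_l\mathcal J_l(\bar QN+N\bar Q)$. It is the sum of a negative multiple of a $\chi^2_1$ variable and an independent finite variable, so it is negative with positive probability. Thus $w^0$ is not almost surely a minimizer of $K$, and (ii) follows from (i). ∎
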